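# The limits of the convex fixed-point formulation of the discrete Coulomb friction problem

Claude

*Autonomous unpublished manuscript*

**Key words** contact mechanics, Coulomb friction, fixed point, parametric convex optimization, oracle complexity, PPAD

**MSC** 70F40, 90C31, 90C60, 68Q17

Acary, Cadoux, Lemaréchal and Malick reduce a time-step with $k$ frictional contacts, and any number of frictionless ones, to an equation $F(s)=s$ in $\mathbb R^k$. Each value of $F$ costs one convex minimization. This paper determines how much that reduction can deliver under their existence assumption. For planar problems with arbitrary kinematic data, the mappings $F$ are exactly the continuous, nonnegative, piecewise affine mappings that are eventually constant in each variable, whatever the positive friction coefficients. For fixed $k\ge2$, the worst-case number of convex minimizations needed to reach a small residual $\varepsilon$ is $\Theta((\sqrt\Lambda/\varepsilon)^{k-1})$, where $\Lambda$ is a large bound on the normalized friction thresholds. This count concerns deterministic algorithms that may add a convex term in $s$ and that see a frictionless contact only when it is closed. Finally, planar problems with one frictional contact are solvable in polynomial time, whereas two make the problem PPAD-complete, even for identical disks among motionless obstacles.

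## 1 Introduction, motivations

Each time-step in the simulation of a mechanical system with unilateral contact and Coulomb friction leads to a nonconvex complementarity system, called the incremental problem. In [ACLM11], this system is split into a convex *inner problem*, parametrized by the sliding speeds $s$, and an *outer* equation $F(s)=s$. Under a kinematic assumption, $F$ is continuous and bounded, so Brouwer's theorem gives a solution.

A distinctive feature of this formulation is that frictionless contacts are entirely absorbed by the inner problem. The dimension of $s$ is the number $k$ of frictional contacts. One may therefore hope that $F$ inherits useful structure from convexity, and that problems with small $k$ are easy. We examine both hopes.

**Convergence of outer algorithms.** The experiments of [ACLM11] need few inner problems, and their number appears not to grow with the size of the system. That paper leaves open the convergence of successive approximations and the properties of $F$ that would justify Newton-type methods such as that of [Cad09]. For polyhedral friction, related iterations converge linearly when the friction coefficients are small enough and a regularity assumption holds [AH04]. The recent splitting method of [SFAP26] builds on the same decomposition, and its convergence is supported empirically. We know of no earlier description of the possible mappings $F$, and of no worst-case bound on the number of inner problems for arbitrary friction coefficients.

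**Complexity.** Baraff [Bar93] proved that the existence of contact forces at the acceleration level is NP-complete. His reduction uses a growing number of frictional contacts.

Outside mechanics, the closest work is that of Mehta [Meh14] on games of constant rank. She evaluates a circuit by a parametric linear program with triangular constraints, and our Lemma 3.1 adapts this device to quadratic objectives. Games of rank one are solved by bisection in [AGMS11]. Prescribed mappings are represented through solutions of parametric convex programs in [BDN08, HGL15]. The additional restriction here is that $s^i$ may only translate the $i$-th cone along its axis, while the output must be the sliding speed at that same contact.

**Contributions and outline of the paper.** Under the existence assumption of [ACLM11], we obtain:

1. an exact description of the mappings $F$ of planar problems, for any prescribed positive friction coefficients. It makes convergence of successive approximations undecidable for $k=2$;
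2. matching upper and lower bounds on the number of inner problems, for each fixed $k\ge2$, in a deterministic oracle model. The upper bound uses proximal inner problems and depends neither on the number of degrees of freedom nor on the number of frictionless contacts;
3. a polynomial-time algorithm for planar problems with $k=1$;
4. PPAD-completeness for $k=2$ and any fixed rational friction coefficient $\mu>0$, even for identical disks among motionless point obstacles.

Without the assumption, we show that existence is NP-complete already for planar problems with $k=1$.

We recall the formulation in § 2 and characterize $F$ in § 3. Section 4 counts inner problems. Section 5 treats one frictional contact, and § 6 treats two.

## 2 The incremental problem and its fixed-point formulation

### 2.1 Incremental problem

The system has $m$ degrees of freedom and $n$ contacts in dimension $d\in\{2,3\}$. Contacts $1,\dots,k$ have friction coefficients $\mu^i>0$. The others have $\mu^i=0$ and are called *smooth*. Relative velocities $u^i$ and impulses $r^i$ are written in local frames, with normal and tangential parts indexed by $N$ and $T$. Given a symmetric positive definite matrix $M$ and data $H,f,w$, the problem is to find $(v,u,r)$ such that

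$$
\begin{gathered}
Mv+f=H^\top r,\qquad u=Hv+w,\\
0\le u_N^i\perp r_N^i\ge0,\qquad \|r_T^i\|\le\mu^ir_N^i,\qquad (r_T^i)^\top u_T^i=-\mu^ir_N^i\|u_T^i\|\quad(i=1,\dots,n).
\end{gathered}\tag{2.1}
$$

Since $H$ and $w$ are arbitrary, any affine inequality on $v$ can be written as the condition $u_N^i\ge0$ of a smooth contact. We use this freedom in §§ 3–5, but not in § 6.

### 2.2 Fixed-point formulation

Set $J(v):=\frac12v^\top Mv+f^\top v$. Let $\mathcal D$ be the closed convex set of pairs $(v,s)\in\mathbb R^m\times\mathbb R^k$ for which $u=Hv+w$ satisfies

$$
u_N^i+\mu^is^i\ge\mu^i\|u_T^i\|\quad(i\le k),\qquad u_N^i\ge0\quad(i>k).\tag{2.2}
$$

The inner problem is

$$
q(s):=\min\{J(v):(v,s)\in\mathcal D\}.\tag{2.3}
$$

Its solution is denoted by $v(s)$, and $F^i(s):=\|(Hv(s)+w)^i_T\|$ for $i\le k$. Assumption (4.1) of [ACLM11] reads

$$
\text{there is } v \text{ such that}\quad u_N^i>\mu^i\|u_T^i\|\ \ (i\le k),\qquad u_N^i\ge0\ \ (i>k).\tag{A}
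$$

**Theorem 2.1** ([ACLM11, §§ 3–4]) *Under (A), $q$ is convex, nonincreasing in each variable, and finite on a neighborhood of $\mathbb R^k_+$. The mappings $v(\cdot)$ and $F$ are continuous and bounded on $\mathbb R^k_+$, and $F$ has a fixed point. The velocities occurring in solutions of (2.1) are exactly the $v(s)$ with $F(s)=s$.*

### 2.3 Recalls on the computation of fixed points

A *circuit* is a straight-line program using constants, addition, multiplication by constants, and max. It is *rational* if its constants are. Every continuous piecewise affine function on a box is a maximum of minima of affine functions [Ovc02], so it is computed by a circuit.

We use three results on Brouwer's theorem. The first sharpens [HPV89].

**Theorem 2.2** ([CD08]) *Fix $k\ge2$. For $L$ large enough and $\varepsilon$ small enough, the deterministic worst-case number of evaluations needed to find $x$ with $\|G(x)-x\|_\infty\le\varepsilon$, for an $L$-Lipschitz mapping $G:[0,1]^k\to[0,1]^k$, is $\Theta((L/\varepsilon)^{k-1})$. All implied constants depend only on $k$.*

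The choice of norm affects only these constants. Our Lipschitz constants are Euclidean.

**Theorem 2.3** ([Meh14, Thm 14]) *Finding an exact fixed point of a self-mapping of $[0,1]^2$ given by a rational circuit is PPAD-hard.*

**Theorem 2.4** ([EY10, Prop. 2.2]) *Consider a family of self-mappings of rational boxes that are computable in polynomial time and have Lipschitz constants with polynomially many digits. Finding a point whose residual is at most a given rational $\varepsilon>0$ is in PPAD.*

## 3 Characterization of the fixed-point mapping

We show that, in the plane, $F$ has no structure beyond what follows directly from Theorem 2.1 and polyhedrality.

### 3.1 Preliminary result

A *cascade* is a system of inequalities

$$
z_j\ge\varphi_j(z_1,\dots,z_{j-1}),\qquad j=1,\dots,N,
$$

where each $\varphi_j$ is a maximum of finitely many affine functions. It is thus a finite system of affine inequalities. Its *tight point* $\hat z$ is obtained by imposing equality successively for $j=1,\dots,N$. Replacing "$=$" by "$\ge$" in the gates of a circuit gives a cascade whose tight point lists the values of the gates.

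**Lemma 3.1** (Loading a cascade) *Suppose that all coefficients of the variables in the $\varphi_j$ are at most $A$ in absolute value. Let $M$ be symmetric positive definite, let $B\ge\|M\hat z\|_\infty$, and set $c_j:=B(1+2A)^{N-j}$. Then $\hat z$ is the unique minimizer of $\frac12z^\top Mz+c^\top z$ over the cascade.*

**Proof.** For feasible $z$, put $\Delta:=z-\hat z$. We have $\Delta_j\ge\varphi_j(z)-\varphi_j(\hat z)\ge-A\sum_{l<j}|\Delta_l|$. Considering the two possible signs of $\Delta_j$ gives

$$
\Delta_j\ge|\Delta_j|-2A\sum_{l<j}|\Delta_l| .
$$

Since $c_j-2A\sum_{l>j}c_l=B$, it follows that $c^\top\Delta\ge B\|\Delta\|_1$. Hence $(M\hat z+c)^\top\Delta\ge0$, which is the optimality condition at $\hat z$. Uniqueness follows from strong convexity. ∎

The same $c$ therefore serves for a whole family of cascades that differ only in their constant terms, provided their tight points are bounded. For rational data and constant terms in a given bounded range, the recursion defining $\hat z$ gives a bound $B$, and hence a vector $c$, with polynomially many digits.

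### 3.2 The characterization

A mapping is *piecewise affine* if its graph is a finite union of polyhedra. We write $s\wedge R$ for the vector with components $\min(s^i,R)$.

**Theorem 3.2** (Which mappings occur) *Fix $\mu^1,\dots,\mu^k>0$. For $G:\mathbb R^k_+\to\mathbb R^k_+$, the following properties are equivalent:*

*(i) $G$ is the mapping $F$ of a problem with $d=2$ that satisfies (A) and has exactly $k$ frictional contacts, with these coefficients;*

*(ii) $G$ is continuous and piecewise affine, and there is $R>0$ such that $G(s)=G(s\wedge R)$ for all $s$.*

*In (i), one can take $M=I$. For rational data, the problem can be built in polynomial time from $R$, the $\mu^i$, and a circuit computing $G$ on $[0,R]^k$.*

**Proof.** Assume (i). For $d=2$, the constraints (2.2) are equivalent to linear inequalities. Choose a set of active inequalities and the signs of the $u_T^i$ for $i\le k$. The corresponding optimality conditions of (2.3), together with $s\ge0$, define a polyhedron in the space of $s$, $v$ and the multipliers. The graph of $F$ is the union of linear images of these finitely many polyhedra. We call these images the *pieces* of $F$. Continuity comes from Theorem 2.1.

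As $v(\cdot)$ is bounded, there is $R>0$ such that every $v(s)$ satisfies $u_N^i+\mu^iR\ge\mu^i|u_T^i|$ for $i\le k$. Then $v(s)$ is feasible for the parameter $s\wedge R$, whose feasible set is contained in that of $s$. Thus $v(s\wedge R)=v(s)$, and (ii) holds.

Conversely, assume (ii) and take a circuit for $G$ on $[0,R]^k$. The degrees of freedom are $x\in\mathbb R^k$, one variable for each gate, and $y\in\mathbb R^k$. Feed the circuit with $-x$. Use smooth contacts to impose its gate inequalities, together with

$$
x^i\ge-R,\qquad y^i\ge0,\qquad y^i\ge i\text{-th output variable}.
$$

Define the frictional contacts by

$$
u_N^i=\mu^i(x^i+y^i),\qquad u_T^i=y^i .
$$

Because $y^i\ge0$, the $i$-th constraint in (2.2) is just $x^i\ge-s^i$. The feasible set of (2.3) is therefore a cascade beginning with $x^i\ge-\min(s^i,R)$. Its tight point has $x=-(s\wedge R)$ and $y=G(s)$, and is bounded uniformly in $s\ge0$.

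Take $M=I$ and $f=c$ from Lemma 3.1. Then $v(s)$ is the tight point for every $s\ge0$, so $F=G$. To verify (A), set $x=(1,\dots,1)$ and make the subsequent inequalities of the cascade tight. ∎

Adding a zero tangential row to each contact realizes the same mappings for $d=3$.

### 3.3 Consequence for successive approximations

By piecewise affine interpolation, every continuous self-mapping of $[0,1]^k$ is a uniform limit of mappings $F$. With one frictional contact, however small its coefficient, $F$ can be the chaotic tent map on $[0,1]$. With two, we can use the simulation of Turing machines from [Moo90, KCG94].

**Corollary 3.3** (No computable convergence criterion) *Fix a rational $\mu>0$. Given a rational planar problem satisfying (A), with two frictional contacts of coefficient $\mu$, it is undecidable whether the sequence $s_0=0$, $s_{l+1}=F(s_l)$ converges.*

**Proof.** Take a Turing machine with symbols $0,1$ and states $0,\dots,P$, started in state $0$ on a tape of zeros. By duplicating the states, we may assume that every step changes the state.

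Encode a half-tape $b_1b_2\dots$ by $\sum_l2b_l3^{-l}$. Encode a configuration with state $p$ and half-tapes $a,b$ by $(2p+a,b)\in[0,R]^2$, where $R:=2P+1$. The initial configuration is the origin. The state and the first symbol of each half-tape determine a square $\Pi$ of side $1/3$. These squares are at mutual $\ell_\infty$-distance at least $1/3$.

On each square, a step of the machine is a rational affine mapping $A_\Pi:\Pi\to[0,R]^2$. For halting states we take the identity. The circuit

$$
G^i(s):=\max\Big\{0,\ \max_\Pi\big[\min(R,A^i_\Pi(s))-3R\operatorname{dist}_\infty(s,\Pi)\big]\Big\}
$$

agrees with $A_\Pi$ on each $\Pi$. Realize $G(s\wedge R)$ by Theorem 3.2. If the machine halts, the sequence is eventually constant. Otherwise consecutive terms are always at distance at least $1$. ∎

## 4 The number of inner problems

Theorem 3.2 allows arbitrarily large impulses. Once they are bounded, convexity does restrict $F$. This section measures the resulting gain.

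### 4.1 Model and main result

Put $S:=[0,1]^k$. Let $\mathcal P(k,\Lambda)$ be the class of problems with $k$ frictional contacts, $d\in\{2,3\}$ and arbitrary $m,n$, that satisfy (A) and

$$
F(S)\subset S,\qquad \sum_{i\le k}\|(Hv)^i_T\|^2\le v^\top Mv\ \text{ for all }v,\qquad \partial q(s)\subset[-\Lambda,0]^k\ \text{ for }s\in S.\tag{4.1}
$$

By Theorem 2.1, every problem satisfying (A) belongs to such a class after a change of units. The unit of velocity gives the first condition, the unit of mass gives the second, and the third then holds for some $\Lambda$. If $r$ is a multiplier of (2.3), then $-(\mu^ir_N^i)_{i\le k}\in\partial q(s)$. Thus $\Lambda$ bounds the friction thresholds.

We allow more general inner problems than (2.3). In a *call*, the outer algorithm chooses a closed convex function $\psi$ with nonempty domain contained in $S$, and asks for a solution of

$$
\min\{J(v)+\psi(s):(v,s)\in\mathcal D\}.\tag{4.2}
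$$

The indicator function of a point gives back (2.3). The answer consists of the solution of least norm and of all the data of the problem, except the rows of $(H,w)$ belonging to smooth contacts with $u_N^i>0$ at that solution.

The answer determines the admissible multipliers. It also determines $F$ near $s$, since open contacts remain open nearby. The model therefore covers successive approximations, Newton's method on $F(s)-s$, and nonsmooth minimization of a norm of $F(s)-s$, which are the outer algorithms proposed in [ACLM11, § 6]. Computation between calls is free.

**Theorem 4.1** (Main result) *For each $k\ge2$ there are positive constants $c,C,\Lambda_0,\varepsilon_0$ such that the following holds for $\Lambda\ge\Lambda_0$ and $0<\varepsilon\le\varepsilon_0$. Consider the task of finding $s\in S$ with $\|F(s)-s\|_\infty\le\varepsilon$.*

*(i) Some deterministic algorithm performs it on all of $\mathcal P(k,\Lambda)$ with at most $C(\sqrt\Lambda/\varepsilon)^{k-1}$ calls. Each call is a strongly convex quadratic problem with second-order cone constraints.*

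*(ii) Every deterministic algorithm performing it on $\mathcal P(k,\Lambda)$ makes at least $c(\sqrt\Lambda/\varepsilon)^{k-1}$ calls on some instance. This remains true on the subclass with $d=2$, $m=2k+1$, $n\le C(\sqrt\Lambda/\varepsilon)^k$ and any prescribed $\mu^1,\dots,\mu^k>0$.*

In terms of the number of contacts, (ii) gives $\Omega(n^{1-1/k})$ calls.

### 4.2 Upper bound

**Lemma 4.2** (Impulses control velocities) *For a problem in $\mathcal P(k,\Lambda)$, let $s,s'\in S$, $g\in\partial q(s)$ and $g'\in\partial q(s')$. Then*

$$
\|F(s)-F(s')\|^2\le(g-g')^\top(s-s').
$$

**Proof.** The pair $(v(s),s)$ minimizes $(v,t)\mapsto J(v)-g^\top t$ over the convex set $\mathcal D$. Put $\Delta:=v(s')-v(s)$. The first-order optimality condition and the exact expansion of $J$ give

$$
q(s')\ge q(s)+g^\top(s'-s)+\tfrac12\Delta^\top M\Delta .
$$

Adding the symmetric inequality yields $\Delta^\top M\Delta\le(g-g')^\top(s-s')$. Conclude with $|F^i(s')-F^i(s)|\le\|(H\Delta)^i_T\|$ and (4.1). ∎

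Used directly, this gives only a Hölder estimate of exponent $1/2$ for $F$. Minty's parametrization [Min62] turns it into a Lipschitz estimate.

**Proof of Theorem 4.1(i).** For $\sigma\in[-1,1]^k$, make the call with $\psi(s)=\frac\Lambda2\|s-\sigma\|^2$ on $S$. Let $s=s(\sigma)$ be the result, and define

$$
T(\sigma):=\sigma-s(\sigma)+F(s(\sigma)).
$$

The point $s$ minimizes $q+\psi$, and $q$ is finite near $S$. Hence $\Lambda(\sigma-s)=g+\nu$, with $g\in\partial q(s)$ and $\nu$ normal to $S$ at $s$. In other words, $s$ is the projection of $\sigma-g/\Lambda$ onto $S$. By (4.1), this implies $\sigma^i\le s^i\le\sigma^i+1$. Thus $T$ maps $[-1,1]^k$ into itself.

Denote by $\delta$ the difference between the quantities attached to two values of $\sigma$. Lemma 4.2 and the monotonicity of the normal cone give

$$
\|\delta F\|^2\le(\delta g+\delta\nu)^\top\delta s=\Lambda(\delta\sigma-\delta s)^\top\delta s\le\tfrac\Lambda4\|\delta\sigma\|^2 .
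$$

In particular $(\delta\sigma-\delta s)^\top\delta s\ge0$, so $\|\delta\sigma-\delta s\|\le\|\delta\sigma\|$. Therefore $T$ is Lipschitz with constant $1+\sqrt\Lambda/2$.

One call evaluates $T$, and $T(\sigma)-\sigma=F(s(\sigma))-s(\sigma)$. Apply Theorem 2.2 after rescaling the cube. ∎

For $k=1$, bisection on $T(\sigma)-\sigma$ needs only $O(\log(\Lambda/\varepsilon))$ calls.

### 4.3 Lower bound

We must imitate an arbitrary $L$-Lipschitz mapping with thresholds of order $L^2$, in such a way that each call reveals only a bounded number of its values. Lemma 3.1 provides neither property. We use instead a minimax expression of the kind found in proofs of Kirszbraun's extension theorem.

Set $L:=\sqrt{\Lambda/12}$, assumed to be at least $1$, and $h:=\varepsilon/(4L)$. Choose a regular grid $\mathcal A\subset S$ with $O(h^{-k})$ points, such that every point of $S$ is within $h$ of $\mathcal A$ and every ball of radius $7h$ contains at most $N_k$ grid points. Here $N_k$ depends only on $k$.

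Let $G:S\to S$ be $L$-Lipschitz. Put $Q(x):=2L^2\sum_i(x^i-2)^2$ and, for $a\in\mathcal A$,

$$
\ell_a(x,y):=Q(x)-2L^2\|x-a\|^2+\tfrac12\|y-G(a)\|^2-\tfrac12\|y\|^2 .
$$

The quadratic terms cancel, so $\ell_a$ is affine. Moreover,

$$
-8L^2\le\partial\ell_a/\partial x^i\le-4L^2,\qquad |\ell_a|\le Z:=9kL^2\ \text{ on }S\times S.\tag{4.3}
$$

Choose $\eta>0$, independently of $G$, with $\eta Z\le\frac12$ and $\frac\eta2(k+Z^2)\le L^2h^2$. The problem $P_G$ has $v=(x,y,z)\in\mathbb R^k\times\mathbb R^k\times\mathbb R$ and

$$
J(v)=\tfrac12\|y\|^2+z+\tfrac\eta2(\|x\|^2+z^2).
$$

Its smooth contacts impose $0\le y^i\le1$ and $z\ge\ell_a(x,y)$ for all $a\in\mathcal A$. Its frictional contacts have $u_N^i=\mu^i(y^i-x^i)$ and $u_T^i=y^i$, so their constraints in (2.2) reduce to $x\le s$.

**Lemma 4.3** (Admissibility) *The problem $P_G$ belongs to $\mathcal P(k,\Lambda)$. For $s\in S$, the solution $v(s)$ has $x=s$, $y=F(s)$ and $z=\max_a\ell_a(x,y)$.*

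**Proof.** Assumption (A) holds with $x=(-1,\dots,-1)$, $y=0$ and $z$ large. The equality $F(s)=y$ and the first two conditions in (4.1) are immediate.

Let $s\in S$. By (4.3), every feasible point satisfies $z\ge\ell_a(x,y)\ge\ell_a(s,y)\ge-Z$. Hence $\partial J/\partial z\ge\frac12$, and $z=\max_a\ell_a$ at the optimum. If $x^i<s^i$ there, we could raise $x^i$ by a small $t$ and lower $z$ by $4L^2t$. This preserves feasibility and changes $J$ at a rate at most $\eta-2L^2<0$. Thus $x=s$, and $|z|\le Z$.

Now lower $x^i$ by $t>0$ and raise $z$ by $8L^2t$. The new point is feasible when $s^i$ is replaced by $s^i-t$, and $J$ has increased by at most $12L^2t+O(t^2)$. Every $g\in\partial q(s)$ therefore has $g^i\ge-12L^2=-\Lambda$. Finally $g^i\le0$, because $q$ is nonincreasing. ∎

**Lemma 4.4** (Locality) *Given a call $\psi$, let $s_\psi$ be the minimizer of $Q+\psi$, which does not depend on $G$. At every solution $(x,y,z,s)$ of (4.2) for $P_G$,*

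$$
\|F(s)-G(s)\|\le4Lh,\qquad\text{and}\qquad z=\ell_a(x,y)\ \Longrightarrow\ \|a-s_\psi\|\le7h .
$$

**Proof.** Define

$$
\Phi(x,y):=\max_{a\in\mathcal A}\big[\tfrac12\|y-G(a)\|^2-2L^2\|x-a\|^2\big].
$$

For $x,y\in S$ and $z=\max_a\ell_a(x,y)$, the choice of $\eta$ gives

$$
0\le J(x,y,z)-Q(x)-\Phi(x,y)\le L^2h^2 .
$$

Also $\Phi(x,G(x))\le0$, since $G$ is $L$-Lipschitz.

A solution of (4.2) has $v=v(s)$, so it has the form described in Lemma 4.3. Compare it with the feasible point having parameter $s_\psi$, $x=s_\psi$, $y=G(s_\psi)$ and $z=\max_a\ell_a$. Using the strong convexity of $Q+\psi$, we obtain

$$
2L^2\|s-s_\psi\|^2+\Phi(s,y)\le L^2h^2.\tag{4.4}
$$

For a grid point $a_0$ within $h$ of $s$, we have

$$
\Phi(s,y)\ge\tfrac12\|y-G(a_0)\|^2-2L^2h^2.\tag{4.5}
$$

Together, (4.4) and (4.5) give $\|s-s_\psi\|\le2h$ and $\|y-G(a_0)\|\le3Lh$. Hence $\|y-G(s)\|\le4Lh$.

If $z=\ell_a(x,y)$, then $a$ attains the maximum in $\Phi(s,y)$. With $\rho:=\|s-a\|$, (4.5) yields

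$$
-2L^2h^2\le\tfrac12L^2(4h+\rho)^2-2L^2\rho^2 .
$$

This means $3\rho^2-8h\rho-20h^2\le0$, so $\rho<5h$ and $\|a-s_\psi\|\le7h$. ∎

**Proof of Theorem 4.1(ii).** We simulate an outer algorithm on $P_G$ using evaluations of $G$. Given $\psi$, evaluate $G$ at the grid points within $7h$ of $s_\psi$, of which there are at most $N_k$. Form the reduced version of (4.2) in which the other constraints $z\ge\ell_a$ are deleted.

The two problems have the same solutions. Indeed, by Lemma 4.4 the deleted constraints are inactive at every solution of the full problem. Such a solution is therefore a local, hence global, solution of the reduced problem. If another solution of the reduced problem violated a deleted constraint, the segment joining the two would contain a solution of the full problem at which a deleted constraint is active. This contradicts Lemma 4.4.

The whole answer to the call is thus determined by at most $N_k$ values of $G$.

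Let $s$ be the output of the algorithm. Lemma 4.4, applied to the indicator function of $\{s\}$, gives $\|G(s)-s\|_\infty\le4Lh+\varepsilon=2\varepsilon$. By Theorem 2.2, some $G$ forces $\Omega((L/\varepsilon)^{k-1})$ calls. Finally, $n=|\mathcal A|+3k=O((\sqrt\Lambda/\varepsilon)^k)$. ∎

## 5 One frictional contact

The preceding lower bound concerns algorithms that reach the data through (4.2). From now on, algorithms are unrestricted, $d=2$, and the data are rational numbers written in binary.

### 5.1 Exact solution under the assumption

**Theorem 5.1** (Exact solution) *For planar rational problems satisfying (A), finding an exact solution of (2.1) is in PPAD. For $k=1$, it can be done in polynomial time.*

**Proof.** Assumption (A) can be checked by linear programming. For rational $s\ge0$, convex quadratic programming [KTK80] gives $v(s)$ and multipliers in polynomial time. It therefore gives $F(s)$ and a piece containing $(s,F(s))$. At a fixed point, the multipliers provide the impulses, so it suffices to find a fixed point.

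Each piece is a linear image of a polyhedron with a description of polynomial size. The standard size estimates for polyhedra and linear programs [Sch86, Ch. 10] give an integer $K$, computable in polynomial time, such that:

- the components of $F$, being bounded, are at most $K$;
- $F$ is $K$-Lipschitz, since its affine expressions on full-dimensional regions have coefficients of polynomial size;
- the minimum of $\|F(s)-s\|_\infty$ over a piece is either zero or greater than $1/K$;
- for $k=1$, the breakpoints of $F$ have denominators at most $K$.

By Theorem 2.4, finding a point of $[0,K]^k$ with residual at most $1/K$ is in PPAD. Its piece contains a fixed point, which linear programming finds.

For $k=1$, apply bisection to $F(s)-s$ on $[0,K]$ until the interval has length less than $K^{-2}$. It then contains at most one rational with denominator at most $K$, which can be found by continued fractions. Split the interval at this rational, if there is one, and keep a part on which the sign changes. There $F$ is affine, and interpolation gives a fixed point. ∎

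### 5.2 Comments on the assumption

For the Painlevé-type example of [ACLM11], which has one frictional contact, solvability is characterized by an explicit condition. Unless P = NP, no polynomial-time test can do the same once smooth contacts are added.

**Theorem 5.2** (Existence is hard) *Fix a rational $\mu>0$. Deciding whether a planar rational problem with one frictional contact, of coefficient $\mu$, has a solution is NP-complete.*

**Proof.** For membership in NP, guess the state of each contact and solve the resulting linear system of equations and inequalities.

For hardness, take a 3-SAT formula with $p$ variables. Let $\pi(x):=1-|2x-1|$ and

$$
b_j(x):=2^{p+1}\big(\pi^{j-1}(x)-\tfrac12\big),\qquad j=1,\dots,p,
$$

where $\pi^{j-1}$ is an iterate. At the $2^p$ odd multiples of $2^{-p-1}$ in $[0,1]$, we have $|b_j|\ge1$ for all $j$. Every sign pattern occurs at one of them, since they are the midpoints of the intervals of monotonicity of $\pi^p$. Give the two literals of variable $j$ the values $b_j(x)$ and $-b_j(x)$, and set

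$$
\gamma(x):=\max\Big\{0,\ \max_{\text{clauses}}\ \min_{\text{literals of the clause}}(1-\text{value})\Big\}.
$$

This circuit has polynomial size. It vanishes somewhere on $[0,1]$ if and only if the formula is satisfiable.

Let $v$ consist of $x$ and the gate variables of $\gamma$, the last of which is $y$. Smooth contacts impose the gate inequalities and $0\le x\le1$. For $x^*\in[0,1]$, let $\hat z(x^*)$ be the tight point of the cascade formed by $x\ge x^*$ and the gate inequalities. Take $M=I$ and $f=c$ so that Lemma 3.1 applies to all these cascades. The frictional contact is

$$
u_N=-\mu y,\qquad u_T=2-x-y .
$$

Consider a solution of (2.1), with $x=x^*$. Since $y\le0$ and $x\le1$, we have $u_T>0$, so $r_T=-\mu r_N$. The generalized impulse of this contact is then $\mu r_N$ on $x$ and zero on all other variables. Hence $v$ minimizes $J$ among the points that satisfy the gate inequalities and $x=x^*$. Lemma 3.1 gives $v=\hat z(x^*)$. Thus $\gamma(x^*)=y\le0$, and the formula is satisfiable.

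Conversely, suppose $\gamma(x^*)=0$. The point $\hat z(x^*)$ minimizes $J$ over its cascade. Let $\lambda\ge0$ be the multiplier of $x\ge x^*$. Take $r_N=\lambda/\mu$ and $r_T=-\lambda$, keep the multipliers of the gate inequalities, and give zero impulse to the constraints $0\le x\le1$. This solves (2.1). ∎

## 6 Two frictional contacts among identical disks

Theorems 2.3, 3.2 and 5.1 already show that the planar problem with $k=2$ is PPAD-complete under (A). We now show that this does not rely on an artificial matrix $H$ or on moving obstacles.

The bodies are homogeneous disks of unit diameter and unit mass, free to translate and to rotate. The obstacles are motionless points, called *pegs*, so $w=0$. There is no external force, and $f=-Mv_0$ for a vector $v_0$ of initial velocities. Thus (2.1) describes a simultaneous inelastic impact.

**Theorem 6.1** (Two rough pegs) *Fix a rational $\mu>0$. Consider planar systems of identical non-overlapping disks and motionless pegs, with given initial velocities, that satisfy (A). Suppose that exactly two disk–peg contacts have coefficient $\mu$ and that all other contacts are smooth. Finding an exact solution of (2.1) for such systems with rational data is PPAD-complete.*

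Rationality is understood up to a positive factor on the rows of each contact and on each spin variable. These factors do not affect the translational velocities. Membership follows from Theorem 5.1, and the rest of this section proves hardness.

### 6.1 Construction of the system

**The circuit.** By Theorem 2.3 and a translation, we may start from a rational circuit for a self-mapping $G$ of $[-1,0]^2$. Composing it with the projection onto this square, we assume that it maps all of $\mathbb R^2$ into the square.

Introduce a variable $g_0$, replace each additive constant $\lambda$ by $\lambda g_0$, and use the identity $\max(g,g')=g'+\max(g-g',0)$. The circuit then has inputs $g_0,g_1,g_2$ and gates

$$
g_j=\max(\alpha_jt_j,\beta_jt_j),\qquad t_j=a_jg_{p(j)}+b_jg_{p'(j)},\qquad p(j),p'(j)<j,\tag{6.1}
$$

for $3\le j\le N$. Its outputs are $g_{o(1)}$ and $g_{o(2)}$. With $x=(g_1,g_2)$, it computes a continuous, positively homogeneous mapping $\hat G(g_0,x)$. Therefore

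$$
\hat G(g_0,x)=g_0G(x/g_0)\in[-g_0,0]^2\ \text{ for }g_0>0,\qquad \hat G(0,x)=0.\tag{6.2}
$$

For $j=1,2$, we also define auxiliary gates of value $-g_0$, by taking $p(j)=p'(j)=0$, $a_j=-1$, $b_j=0$ and $\alpha_j=\beta_j=1$.

**Chains and gains.** A *chain* is a directed segment of integer length, with a disk centered at each integer distance from its origin. If $\mathbf d$ is its unit direction, consecutive disks with velocities $V,V'$ must satisfy $\mathbf d^\top V'\ge\mathbf d^\top V$. Chains that meet share a disk.

Suppose that a chain of direction $\mathbf d'$ starts on a chain of independent direction $\mathbf d$. To give it the *gain* $\lambda\in\mathbb R$, we put against its first disk a smooth peg whose normal is a positive multiple of $\mathbf d'-\lambda\mathbf d$. This imposes $\mathbf d'^\top V\ge\lambda\,\mathbf d^\top V$. Seen from the center of the disk, the peg lies in the direction $\lambda\mathbf d-\mathbf d'$. This differs from the directions $\pm\mathbf d,\mathbf d'$ of the possible neighbors, so the peg touches no other disk.

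**Layout.** Put $P_j:=(12j,12j)$, $O_j:=P_j-(3,4)$ and $E_j:=P_j-(6,4)$. For $i=1,2$, put $X_i:=P_i+(3,0)$. *Row $j$* is the chain from $P_j$ to $(12N+36,12j)$. We lay the chains in the following order.

1. Row $0$, with a smooth peg at $P_0$ of normal direction $(1,-\delta)$. The number $\delta>0$ is chosen below.
2. For $j=1,\dots,N$:
   - a vertical chain from row $p(j)$ up to $E_j$, with gain $5a_j/3$;
   - the chain from $E_j$ to $O_j$, with gain $1$;
   - a vertical chain from row $p'(j)$ up to $O_j$, with gain $5b_j/4$;
   - the oblique chain from $O_j$ to $P_j$, of length $5$, with no peg at $O_j$;
   - row $j$, with both gains $\alpha_j$ and $\beta_j$ (a single peg if they are equal).
3. For $i=1,2$, three return chains: from row $o(i)$ vertically up to $(12(N+i),12(N+i))$, with gain $1/\mu$; then left to $(12i+3,12(N+i))$, with gain $1$; then down to $X_i$, with gain $1$.

The disk at $X_i$ receives a smooth peg of normal $(0,1)$, called the *stop*. It also receives a rough peg of coefficient $\mu$, with normal and tangent

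$$
e:=(1,\mu)/\kappa,\qquad \tau:=(-\mu,1)/\kappa,\qquad \kappa:=\sqrt{1+\mu^2}.
$$

Both pegs lie below its center, where it has no neighbor.

There are no overlaps and no unintended contacts. The horizontal and vertical chains are unions of edges of the grid with vertex set $3\mathbb Z\times4\mathbb Z$. Their disks are therefore centered at integer points, and two of them touch only if they are consecutive in a chain. The oblique chain $O_jP_j$ is at distance at least $3$ from all other chains, except the three that share an endpoint with it. Those lie in $O_j-\mathbb R^2_+$ or $P_j+\mathbb R^2_+$, so they create no further contact.

### 6.2 The underlying cascade

For each chain and each of its disks, take as a variable the component of the disk's velocity along the chain. The one exception is the first disk $O_j$ of an oblique chain. There, this component is $3/5$ of the horizontal variable plus $4/5$ of the vertical one. Let $z$ list the variables chain by chain, in the order above. Let $t$ be the vertical velocity of $P_0$.

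The remaining transverse components, and the spins of all disks other than $X_1,X_2$, receive no impulse and are decoupled in the kinetic energy. We give them zero initial value and omit them. The vector $V$ of translational velocities is then identified with $(t,z)$, and $\|V\|^2=t^2+z^\top M_0z$ for a rational positive definite matrix $M_0$.

Write $(x^i,-y^i)$ for the velocity of $X_i$, so that $y^i$ is the last variable of its return chain. Let $\omega^i$ be the contribution of its spin to the sliding velocity. The stop imposes $y^i\le0$, and the rough contact has

$$
u_N^i=(x^i-\mu y^i)/\kappa,\qquad u_T^i=\omega^i-(\mu x^i+y^i)/\kappa.\tag{6.3}
$$

These rows become rational when multiplied by $\kappa$, if $\kappa\omega^i$ is used as the spin variable.

Put $g_0:=\delta t$. For $\theta\in\mathbb R^2$, consider the smooth contacts other than the stops, together with the two inequalities $x^i\ge\theta^i$. They form a cascade in $z$, in which $g_0$ and $\theta$ appear only as constant terms. Let $\hat z(g_0,\theta)$ be its tight point.

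At this point, row $0$ carries the value $g_0$. Row $i\in\{1,2\}$ carries $-g_0$ before $X_i$, and $x^i$ from $X_i$ on. All chains that start on row $i$ do so beyond $X_i$. For $j\ge3$, the $j$-th oblique chain carries $t_j$ and row $j$ carries $g_j$, as in (6.1). Thus $\hat z(g_0,\theta)$ satisfies

$$
x^i=\max(-g_0,\theta^i),\qquad \mu y^i=\hat G^i(g_0,x).\tag{6.4}
$$

Let $\xi$ be the velocity with $t=0$ and $z=\hat z(0,(1,1))$. By (6.2) and (6.4), it has $x^i=1$ and $y^i=0$. It satisfies all the smooth contacts, stops included, and gives $u_N^i>0$ at the rough ones. Choosing the spins so that $u^i_T=0$ proves (A).

We now choose the remaining data, in this order.

- The points $\hat z(g_0,\theta)$ with $g_0\in[\frac12,\frac32]$ and $\theta\le0$ are bounded, because $x\in[-\frac32,0]^2$. Choose $c$ so that Lemma 3.1 applies to all of them with the matrix $M_0$. Set $z_0:=-M_0^{-1}c$.
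- Choose a rational $C_1\ge1$ bounding $\|\hat z(1,\theta)-z_0\|_{M_0}$ for all $\theta\le0$. Set $\delta:=1/(2C_1)$. The initial translational velocity is $V_0:=(1/\delta,z_0)$.
- Give both $\omega^i$ an initial value $\omega_0>2\|\xi\|\,\|V_0\|$, with $\kappa\omega_0$ rational.

There are $O(N^2)$ disks, and all these numbers can be computed in polynomial time.

### 6.3 Analysis of the solutions

**Lemma 6.2** (No sticking) *In every solution of (2.1), the impulse of the $i$-th rough peg is the horizontal vector $(\kappa r_N^i,0)$.*

**Proof.** For a homogeneous disk of unit mass, the spin equation is $\omega^i=\omega_0+2r_T^i$. Suppose $r^i\ne0$. Then $u_N^i=0$, so $x^i=\mu y^i$, and (6.3) gives

$$
u_T^i=\omega^i-\kappa y^i\ge\omega_0+2r_T^i.\tag{6.5}
$$

If $r_T^i>0$, then $u_T^i>0$, which contradicts the friction law. Hence $r_T^i\le0$. The work of $r^i$ on the translational velocity $V$ is therefore $-\kappa y^ir_T^i\le0$.

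The smooth impulses do no work on $V$. It follows that $V^\top(V-V_0)\le0$, and so $\|V-V_0\|\le\|V_0\|$.

Now test the momentum equation against $\xi$. The smooth impulses contribute nonnegative terms. The $i$-th rough impulse contributes its horizontal component, which is

$$
(r_N^i-\mu r_T^i)/\kappa\ \ge\ (\kappa/\mu)\,|r_T^i|\ \ge\ |r_T^i| .
$$

Consequently $|r_T^i|\le\xi^\top(V-V_0)\le\|\xi\|\,\|V_0\|<\omega_0/2$. By (6.5), $u_T^i>0$ whenever $r^i\ne0$. Thus $r_T^i=-\mu r_N^i$, and the impulse is $r_N^i(e-\mu\tau)=(\kappa r_N^i,0)$. ∎

A rough peg thus enforces $x^i\ge\mu y^i$ without any reaction on $y^i$. This one-way action closes the loop of the circuit.

**Proof of Theorem 6.1.** Take any solution of (2.1) and set $\theta^i:=\mu y^i\le0$. By Lemma 6.2, the momentum equation and the complementarity conditions are the optimality conditions for minimizing

$$
\tfrac12(t-1/\delta)^2+\tfrac12\|z-z_0\|_{M_0}^2
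$$

subject to the smooth contacts and to $x^i\ge\theta^i$, with $\theta$ held fixed. So $(t,z)$ is the minimizer.

The point $(1/\delta,\hat z(1,\theta))$ is feasible, since it satisfies the stops by (6.2) and (6.4). Comparison with it gives $|t-1/\delta|\le C_1$, and hence $g_0=\delta t\in[\frac12,\frac32]$.

Now hold $t$ fixed as well. Up to a constant, the objective is $\frac12z^\top M_0z+c^\top z$. By Lemma 3.1, its minimizer over the cascade is $\hat z(g_0,\theta)$, which also satisfies the stops. Therefore $z=\hat z(g_0,\theta)$.

By (6.2) and (6.4), we have $\theta^i=\mu y^i=\hat G^i(g_0,x)\ge-g_0$. It follows that

$$
x^i=\max(-g_0,\theta^i)=g_0\,G^i(x/g_0).
$$

So $x/g_0$ is a fixed point of $G$, and Theorem 2.3 gives hardness. ∎

## Conclusion

Under (A), the formulation of [ACLM11] reduces Coulomb friction to a Brouwer problem whose dimension is the number of frictional contacts. In the worst case, this is all that it achieves. Every continuous piecewise affine self-mapping of the cube occurs, at arbitrarily small friction. Bounding the thresholds by $\Lambda$ is worth exactly a Lipschitz constant of order $\sqrt\Lambda$ in the oracle model of § 4. In the plane, exact solution passes from polynomial time to PPAD-completeness between one and two frictional contacts.

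These are worst-case results, and they do not contradict the good behavior observed on stacks of beads. In particular, the initial velocities in § 6 have polynomially many digits but can be exponentially large. Two questions remain open: whether the upper bound of Theorem 4.1 can be reached with the inner problems (2.3) alone, and what replaces Theorem 3.2 for $d=3$.
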